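# The Price of an Uncertain Reference Frame in Robust Averaging of Homographies

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a planar homography from measurements of which a fraction $\varepsilon$ are arbitrary and the rest lie within $\delta$ of the truth in the left-invariant metric of Begelfor and Werman. That metric depends on a reference frame, and we suppose that the correct frame is known only up to a matrix of condition number at most $\kappa$. For $\delta\kappa\le 1/18$, the best worst-case error has order $\delta$ if $\varepsilon<1/9$, order $\delta\sqrt\kappa$ if $1/9\le\varepsilon<1/8$, and order $\delta\kappa$ if $1/6\le\varepsilon<1/2$. The Riemannian median can lose a factor $\kappa^2$. For $\delta\le1/5$, a frame-independent estimator on $SL_n(\mathbb R)$ with uniformly bounded error exists exactly when $\varepsilon<1/n^2$.

## 1. Introduction and Outline

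To learn the typical view of a planar object, one registers it to many images and averages the resulting homographies. Some registrations fail, and the coordinates used on the object are a matter of choice. A good average should be sensitive to neither.

Begelfor and Werman [3] average on $SL_3(\mathbb R)$ with a left-invariant Riemannian metric. Their mean commutes with left multiplication. In general it does not commute with right multiplication, and one outlier can ruin it. Each defect has a known remedy. The Riemannian median [6] tolerates any minority of outliers, but it depends on the same metric. The group mean of Pennec and Arsigny [11], and later methods such as [9], respect multiplication on both sides, but they are not designed for outliers. We ask how far the two improvements can be combined.

The closest results concern location estimates in $\mathbb R^k$. Davies and Gather [5] study the limits that equivariance puts on breakdown points, and discuss samples on which affine equivariance allows only $1/(k+1)$. Chen and Cherapanamjeri [4] prove a minimax form of this bound and construct an estimator using Helly's theorem. A centerpoint theorem on Hadamard manifolds appears in [10]. These results do not settle our problem. Changes of frame supply only an 8-parameter subgroup of the 64-parameter linear group of the tangent space, and they are usually not isometries.

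For small noise we find the optimal error, up to absolute constants, at every outlier fraction below $1/2$ outside $[1/8,1/6)$. Our lower bounds follow the simplex pattern of [4, 5], in which any one cluster of the data could be the outliers. We realize this pattern by changes of frame in two ways, once with nine clusters and once with six. The main idea for the upper bound at large fractions is to express the dual of a convex feasibility problem as the trace of one matrix, and then to bound that matrix's eigenvalues.

Section 2 states the problem and Section 3 collects elementary estimates. Section 4 gives the estimators. Section 5 contains the theorems and the two constructions. The remaining lemmas are proved in the Appendix.

## 2. Motivation

Let $G$ be a closed connected subgroup of $GL_n(\mathbb R)$, with Lie algebra $\mathfrak g$ of dimension $D\ge1$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the operator norm. Let $d$ be the left-invariant distance on $G$ defined by $\|\cdot\|$. For homographies, $G=SL_3(\mathbb R)$ and $D=8$.

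A change of coordinates on the object multiplies every measurement on the right by some $b\in G$. We call $b$ a *frame*, and put

$$d_b(x,y)=d(xb,yb)=d(I,b^{-1}x^{-1}yb),\qquad \|M\|_b=\|b^{-1}Mb\|.$$

With $\operatorname{cond}b=\|b\|_2\|b^{-1}\|_2$, we have $\|M\|_b\le\operatorname{cond}b\,\|M\|$.

Fix integers $N>m\ge1$ and a noise level $\delta>0$, and let $\varepsilon=m/N$. A pair $(\mu,b)$ *explains* the data $\mathbf g=(g_1,\dots,g_N)$ if $d_b(\mu,g_i)\le\delta$ for all but at most $m$ indices. The indices satisfying this inequality are its *inliers*. As in Hampel's notion of robustness [8], we allow small errors in all measurements and gross errors in a few.

An estimator is any map $T:G^N\to G$. The best possible guarantee is

$$\operatorname{Err}(\delta,\kappa)=\inf_T\ \sup\{d_b(\mu,T(\mathbf g)):\ (\mu,b)\text{ explains }\mathbf g,\ \operatorname{cond}b\le\kappa\}.$$

We call $T$ *bi-equivariant* if $T(ag_1b,\dots,ag_Nb)=aT(\mathbf g)b$ for all $a,b\in G$.

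Ignoring the frame is expensive. Let $e_1,e_2,e_3$ be the standard basis, and take $N=3$, $m=1$ and $b=\operatorname{diag}(\kappa^{-1/2},1,\kappa^{1/2})$. The pair $(I,b)$ explains

$$\exp(\delta\kappa\, e_3e_1^T),\qquad \exp(-\delta\kappa\, e_3e_1^T),\qquad \exp(\delta\kappa\, e_1e_3^T).$$

As $\delta\to0$ with $\kappa$ fixed, the rescaled metric $d$ becomes Euclidean. The unique median of $(1,0),(-1,0),(0,1)$ is $(0,1/\sqrt3)$. So the Riemannian median for $d$ has error $(1/\sqrt3+o(1))\,\delta\kappa^2$ in the frame $b$. The mean likewise has error $(1/3+o(1))\,\delta\kappa^2$.

## 3. Mathematical background

We use only the matrix exponential and logarithm, so no formula for geodesics is needed. Call $x\in G$ *tame* if $x-I$ has spectral radius at most $1/2$ and the power series $\log x$ lies in $\mathfrak g$. Conjugation by $G$ preserves tameness and commutes with $\log$.

**Lemma 1.** *For $X\in\mathfrak g$ and $x\in G$,*

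$$d(I,\exp X)\le\|X\|,\qquad \|x-I\|\le e^{d(I,x)}-1.$$

*There is $\delta_0=\delta_0(G)\in(0,1/5]$ such that, if $d(I,x)\le2\delta_0$, then $x$ is tame and $\|\log x\|\le2d(I,x)$. For $SL_n(\mathbb R)$ we may take $\delta_0=1/5$.*

*Proof.* The path $\exp(tX)$, $0\le t\le1$, has length $\|X\|$. Along any path $\gamma$ starting at $I$,

$$\|\gamma'\|\le(1+\|\gamma-I\|)\,\|\gamma^{-1}\gamma'\|,$$

and integration gives the second inequality.

If $\rho=d(I,x)\le2/5$, then $\|x-I\|<1/2$ and $\|\log x\|\le-\log(2-e^\rho)\le2\rho$. The last step holds at $\rho=0$ and $\rho=2/5$, and between them by convexity. Close enough to $I$ we have $\log x\in\mathfrak g$. In $SL_n(\mathbb R)$ every real logarithm is traceless. ∎

## 4. Algorithms

Let $\mathcal F$ be a set of frames and $K\ge1$. A sublist $B$ of a finite list $(X_k)$ in $\mathfrak g$ *$K$-dominates* the list if

$$\max_k\|X_k\|_b\le K\max_{k\in B}\|X_k\|_b\qquad\text{for all }b\in\mathcal F.$$

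An empty maximum is zero. The first algorithm is the exchange method for barycentric spanners [2]. All choices in it are made in index order.

> **Algorithm 1**
>
> Input: a finite list in $\mathfrak g$. Output: a sublist $B$.
>
> 1. Choose from the list a basis $B$ of its span.
> 2. While some vector of the list has a coefficient of modulus greater than 1 on a member of $B$, exchange the two.

Each exchange increases the volume spanned by $B$, so the algorithm stops. Then $|B|\le D$, and $B$ $D$-dominates the list for all frames. Only linear relations among the vectors have been used.

In the second algorithm every measurement names a few suspects, and the least suspected measurement is returned. Repeatedly removing a representative subset is the peeling idea of [1].

> **Algorithm 2**
>
> Input: $\mathbf g$, $m$, and a rule for choosing dominating sublists. Output: one of the $g_k$.
>
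> 1. For each $i$, let $U_i=\{k: g_i^{-1}g_k\text{ is not tame}\}$, and let $X_{ik}=\log(g_i^{-1}g_k)$ for $k\notin U_i$.
> 2. If $|U_i|>m$, put $A_i=\emptyset$. Otherwise start with $A_i=U_i$ and repeat $m-|U_i|$ times: add to $A_i$ the indices of a dominating sublist of $(X_{ik})_{k\notin A_i}$.
> 3. Return $g_k$ for the first $k$ that belongs to the fewest sets $A_i$.

With Algorithm 1 as the rule, this estimator is bi-equivariant. Indeed, replacing each $g_i$ by $ag_ib$ preserves the sets $U_i$ and conjugates all the $X_{ik}$ by $b$, so the same index is returned.

The third algorithm is meant for large outlier fractions in $SL_n(\mathbb R)$, with $N>2m$ and $\delta\kappa\le1/(6n)$.

> **Algorithm 3**
>
> Input: $\mathbf g$, $m$, $\delta$, $\kappa$. Output: an element of $SL_n(\mathbb R)$.
>
> 1. If $\mathbf g$ has no explanation with $\operatorname{cond}b\le\kappa$, return $I$.
> 2. Choose a real matrix $Z$ with $\|\mu^{-1}Z-I\|_b\le n\kappa(e^{2\delta}-1)$ for every such explanation $(\mu,b)$.
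> 3. Return $Z/(\det Z)^{1/n}$.

Lemma 4 shows that $Z$ exists and has positive determinant. Step 2 is a convex problem with infinitely many constraints, and we make no claim about its running time.

## 5. Results

**Theorem 1.** *Let $G=SL_3(\mathbb R)$, $\kappa\ge1$ and $0<\delta\kappa\le1/18$. There is an absolute constant $c>0$ for which the following bounds hold.*

| Outlier fraction | Lower bound on $\operatorname{Err}$ | Upper bound on $\operatorname{Err}$ |
|---|---|---|
| $\varepsilon<1/9$ | $\delta/2$ | $33\,\delta$ |
| $1/9\le\varepsilon<1/8$ | $c\,\delta\sqrt\kappa$ | $513\,\delta\sqrt\kappa$ |
| $1/8\le\varepsilon<1/6$ | $c\,\delta\sqrt\kappa$ | $18\,\delta\kappa$ |
| $1/6\le\varepsilon<1/2$ | $c\,\delta\kappa$ | $18\,\delta\kappa$ |

**Theorem 2.**

*(a) Let $G$ be any closed connected matrix group, $\varepsilon<1/(D+1)$ and $\delta\le\delta_0(G)$. There is a bi-equivariant estimator with $d_b(\mu,T(\mathbf g))\le(4D+1)\delta$ for every explanation $(\mu,b)$, whatever the condition number of $b$.*

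*(b) Let $G=SL_n(\mathbb R)$, $n\ge2$, and $\varepsilon\ge1/n^2$. Suppose that $T$ commutes with right multiplication by the upper triangular matrices in $G$. Then for every $\delta>0$,*

$$\sup\{d(\mu,T(\mathbf g)):\ (\mu,I)\text{ explains }\mathbf g\}=\infty.$$

Part (b) assumes neither continuity nor symmetry of $T$. For homographies it shows that independence from an upper triangular calibration matrix already forces the threshold $1/9$.

**Upper bounds.** Lemma 2 with $r=K=D$ proves Theorem 2(a) and the upper bound in the first row. Lemmas 2 and 3, with $r=7$ and $K=128\sqrt\kappa$, give the second row. Lemma 4 gives the last two.

**Lower bounds.** The data $(I,\dots,I)$ are explained, in the frame $I$, both by $\mu=I$ and by any $\mu$ with $d(I,\mu)=\delta$. This gives the bound $\delta/2$.

For the other bounds let $G=SL_n(\mathbb R)$. An *obstruction of size $h$* consists of linear maps $\pi_1,\dots,\pi_h$ from $n\times n$ matrices to Euclidean spaces, all vanishing at $I$, together with vectors $y_1,\dots,y_h$ and matrices $X_1,\dots,X_h\in\mathfrak g$, such that:

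(i) $\pi_j(X_i)=y_j$ whenever $i\ne j$;

(ii) if $Y\in\mathfrak g$, $\sigma\in\mathbb R$ and $\pi_j(Y)=\sigma y_j$ for all $j$, then $Y=0$ and $\sigma=0$.

Frames $b_1,\dots,b_h$ of condition number $\kappa$ *detect it with slack $\omega\ge1$* if:

(iii) $\|M\|_{b_j}\ge\kappa|\pi_j(M)|$ for all $M$, and $\|M\|_{b_j}\le\omega\|M\|$ whenever $\pi_j(M)=0$.

Suppose that $N\le hm$ and $\delta\le\min(1,\omega^2/\kappa)$. Lemma 5 then provides a single data set with explanations $(\mu_j,b_j)$ such that every $x\in G$ satisfies

$$\max_j d_{b_j}(\mu_j,x)\ge\log(1+c\,\delta\kappa/\omega).\tag{1}$$

Here $c>0$ depends only on the obstruction. To check (iii), note that if $O,O'$ are orthogonal and $b=O\operatorname{diag}(\beta_1,\dots,\beta_n)O'$, then

$$\|M\|_b^2=\sum_{i,k}(\beta_k/\beta_i)^2\,(O^TMO)_{ik}^2.\tag{2}$$

**An obstruction of size $n^2$ with slack $\sqrt\kappa$.** For $O\in SO_n$ let $\ell_O(M)=(O^TMO)_{1n}$. If all these functionals vanish on $M$, then $u^TMv=0$ whenever $u\perp v$. Every vector is then an eigenvector, so $M$ is scalar. Hence we can choose a basis $\ell_{O_1},\dots,\ell_{O_D}$ of $\mathfrak g^*$.

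The coordinates of $\ell_O$ in this basis are analytic functions on the connected manifold $SO_n$, and none is identically zero. Put $h=D+1=n^2$ and choose $O_h$ at which none of them vanishes. The functionals $\pi_j=\ell_{O_j}$ then satisfy a relation $\sum_j\lambda_j\pi_j=0$ with every $\lambda_j\ne0$.

Any $h-1$ of the $\pi_j$ form a basis of $\mathfrak g^*$. So we can set $y_j=1/\lambda_j$ and solve (i) for the $X_i$. In (ii), multiplying by $\lambda_j$ and summing gives $\sigma=0$, and then $Y=0$. By (2), the frames

$$b_j=O_j\operatorname{diag}(\kappa^{-1/2},1,\dots,1,\kappa^{1/2})$$

satisfy (iii) with $\omega=\sqrt\kappa$. Thus (1) gives an error of at least $\log(1+c\delta\sqrt\kappa)$ for all $\delta\le1$ and $\kappa\ge1$. After decreasing $c$, this proves the lower bounds in the second and third rows.

To prove Theorem 2(b) we may assume $\delta\le1$. Factor $b_j=r_jo_j$, with $r_j\in G$ upper triangular and $o_j\in SO_n$. Right multiplication by $o_j$ is an isometry, so $d_{b_j}=d_{r_j}$. If $\mathbf g$ is the data set in (1), then $(\mu_jr_j,I)$ explains $\mathbf g r_j$, and

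$$d(\mu_jr_j,T(\mathbf gr_j))=d_{b_j}(\mu_j,T(\mathbf g)).$$

The maximum over $j$ tends to infinity with $\kappa$.

**An obstruction of size 6 with slack 1.** Let $n=3$. Three points, each with a line through it, have a projective invariant called the triple ratio (see [7]). We impose six conditions that would change this invariant, although any five of them can be met.

Take the points $e_1,e_2,e_3$ and the lines with normals

$$u_1=(0,1,1)^T,\qquad u_2=(1,0,1)^T,\qquad u_3=(1,1,0)^T.$$

For $j=1,2,3$, choose $O_j,O_{3+j}\in SO_3$ with first columns $e_j$ and $u_j/\sqrt2$ respectively. Put

$$b_j=\kappa^{-1/3}O_j\operatorname{diag}(\kappa,1,1),\qquad b_{3+j}=\kappa^{-2/3}O_{3+j}\operatorname{diag}(1,\kappa,\kappa).$$

In (2), each of these frames multiplies two off-diagonal entries by $\kappa$ and the other entries by at most 1. The two entries are $(2,1),(3,1)$ for a point and $(1,2),(1,3)$ for a line. Let $\pi_1,\dots,\pi_6$ record them. Then (iii) holds with $\omega=1$, and for $j=1,2,3$,

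$$\pi_j(M)=0\iff Me_j\in\mathbb Re_j,\qquad \pi_{3+j}(M)=0\iff u_j^TM\in\mathbb Ru_j^T.$$

Set $y_1=\dots=y_5=0$ and $y_6=\pi_6(e_1e_1^T)\ne0$. With $q=(1,1,-1)^T$, let $X_1,\dots,X_6$ be the traceless parts of

$$\tfrac12qe_1^T,\qquad-\tfrac12qe_2^T,\qquad\tfrac12(e_1u_2^T-e_2u_1^T),\qquad-e_2e_2^T,\qquad e_1e_1^T,\qquad0.$$

Using $u_j^Te_j=0$ and $u_1^Tq=u_2^Tq=0$, one checks that $\pi_j(X_i)=0$ for $j\le5$, $j\ne i$. Multiplying the first five displayed matrices on the left by $u_3^T$ gives

$$e_1^T,\qquad -e_2^T,\qquad \tfrac12(e_1-e_2)^T,\qquad -e_2^T,\qquad e_1^T.$$

All of these equal $e_1^T$ modulo $u_3^T$, which proves (i).

In (ii), the first three conditions make $Y$ diagonal and the next two make it scalar. Hence $Y=0$, and the sixth condition gives $\sigma=0$. Now (1), with $\omega=1$ and $\delta\kappa\le1/18$, proves the lower bound in the last row. This completes the proofs of both theorems. ∎

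## 6. Summary

For small bounded noise, an estimate of a homography can be both frame-independent and robust when fewer than one ninth of the measurements are outliers. At one ninth the optimal error acquires a factor $\sqrt\kappa$. From one sixth up to one half the factor is $\kappa$, whereas the Riemannian median can lose $\kappa^2$.

We have not determined the rate for $1/8\le\varepsilon<1/6$. Our lower bounds concern the worst small perturbation of the inliers. They do not exclude better guarantees for a prescribed noise law, such as the Lie-normal law of [3], or at a fixed sample in general position.

## Appendix

**Lemma 2.** *Suppose that the rule in Algorithm 2 always returns a $K$-dominating sublist for $\mathcal F$ of size at most $r$, where $r\ge1$. If $N>(r+1)m$ and $\delta\le\delta_0$, then the output $g_k$ satisfies $d_b(\mu,g_k)\le(4K+1)\delta$ for every explanation with $b\in\mathcal F$.*

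*Proof.* Each $A_i$ has at most $rm$ elements. By averaging, $k$ belongs to at most $rm$ of these sets. There are at least $N-m>rm$ inliers, so $k\notin A_i$ for some inlier $i$.

For every inlier $l$ we have $d_b(g_i,g_l)\le2\delta$. By Lemma 1, $l\notin U_i$ and $\|X_{il}\|_b\le4\delta$. In particular, $U_i$ consists of outliers and $|U_i|\le m$.

Suppose that one of the sublists added to $A_i$ contains no outlier. The index $k$ was still present in that round, so $\|X_{ik}\|_b\le4K\delta$. Otherwise every round removes an outlier. Then $A_i$ contains all the outliers, so $k$ is an inlier and the same bound holds. In both cases Lemma 1 gives

$$d_b(\mu,g_k)\le\delta+\|X_{ik}\|_b\le(4K+1)\delta.\qquad∎$$

**Lemma 3.** *Let $G=SL_n(\mathbb R)$, $n\ge3$, and $\mathcal F=\{b:\operatorname{cond}b\le\kappa\}$. Every finite list in $\mathfrak g$ has a $2D^2\sqrt\kappa$-dominating sublist of size at most $D-1$.*

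*Proof.* Let $b\in\mathcal F$, and order its singular values increasingly in (2). The largest multiplier is $\operatorname{cond}b$, at the entry $(1,n)$. The multipliers at $(1,2)$ and $(2,n)$ have product $\operatorname{cond}b$, so one of them is at least $\sqrt{\operatorname{cond}b}$. Hence there is a plane $V_b\subset\mathfrak g$ on which

$$\|X\|_b\ge\kappa^{-1/2}\operatorname{cond}b\;\|X\|.\tag{3}$$

Apply Algorithm 1. If it returns fewer than $D$ vectors we are done, so suppose that it returns a basis $X_1,\dots,X_D$. Put $A=2D\sqrt\kappa$. It suffices to show that some $D-1$ of these vectors $A$-dominate the basis.

If not, then for each $j$ there is $b_j\in\mathcal F$ such that the norm $p_j=\|\cdot\|_{b_j}/\|X_j\|_{b_j}$ satisfies $p_j(X_i)<1/A$ for all $i\neq j$. Let $\Lambda$ be the largest value that any of these norms takes on the Frobenius unit sphere of $\mathfrak g$, and let $p_j$ attain it.

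Since $V_{b_j}$ is a plane, it contains a vector $X=\sum_iz_iX_i$ with $z_j=0$ and $\max_i|z_i|=1$. Choose $l$ with $|z_l|=1$. Then

$$\Lambda\|X\|\ge p_l(X)\ge1-\frac{D-1}{A}>\frac12.$$

By (3),

$$\frac{D-1}A\ge p_j(X)\ge\frac{\Lambda\|X\|}{\sqrt\kappa}>\frac1{2\sqrt\kappa}=\frac DA,$$

a contradiction. ∎

**Lemma 4.** *Let $G=SL_n(\mathbb R)$, $n\ge2$, $N>2m$ and $\delta\kappa\le1/(6n)$. Then Algorithm 3 is well defined, and its error is at most $6n\delta\kappa$ for every explanation with $\operatorname{cond}b\le\kappa$.*

*Proof.* Put $\theta=\kappa(e^{2\delta}-1)$. Each constraint in Step 2 defines a compact set, so it suffices to satisfy finitely many of them. Let these come from explanations $(\mu_j,b_j)$, and put $a_j=\mu_jb_j$. The constraint sets are the ellipsoids

$$C_j=\{\mu_j+a_jFb_j^{-1}:\ \|F\|\le n\theta\}.$$

Suppose that they have no common point. Then $\prod_jC_j$ can be strictly separated from the diagonal subspace. This gives matrices $L_j$ with $\sum_jL_j=0$ and $\sum_j\operatorname{tr}(L_jZ_j)>0$ for all choices of $Z_j\in C_j$. Put

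$$M=\sum_jL_j\mu_j,\qquad F_j=b_j^{-1}L_ja_j.$$

Minimizing over the $Z_j$ gives

$$\operatorname{tr}M>n\theta\sum_j\|F_j\|.\tag{4}$$

Since $N>2m$, any two explanations $i,j$ share an inlying measurement $x$. The matrices $P=a_j^{-1}xb_j$ and $Q=a_i^{-1}xb_i$ are within distance $\delta$ of $I$. So is $Q^{-1}$, by left invariance. Moreover $a_j^{-1}a_i=Pb_j^{-1}b_iQ^{-1}$, and therefore

$$R_{ji}:=a_j^{-1}(\mu_j-\mu_i)b_i=b_j^{-1}b_i-Pb_j^{-1}b_iQ^{-1}.$$

By Lemma 1,

$$\|R_{ji}\|_2\le(e^{2\delta}-1)\,\|b_j^{-1}\|_2\|b_i\|_2\le\theta\,\frac{\|b_i\|_2}{\|b_j\|_2}.$$

Because $\sum_jL_j=0$, we may write $M=\sum_jL_j(\mu_j-\mu_i)$ for any $i$. With $\hat b_j=b_j/\|b_j\|_2$, this gives

$$M\hat b_i=\sum_j\hat b_jF_j\Big(\frac{\|b_j\|_2}{\|b_i\|_2}R_{ji}\Big).$$

Each matrix in parentheses has operator norm at most $\theta$. Let $\Omega\subset\mathbb R^n$ be the convex hull of the images of the Euclidean unit ball under the $\hat b_j$. The last identity shows that

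$$M\Omega\subset\Big(\theta\sum_j\|F_j\|\Big)\Omega.$$

The set $\Omega$ is the unit ball of a norm, so the spectral radius of $M$ is at most $\theta\sum_j\|F_j\|$. This contradicts (4). Hence $Z$ exists.

Our assumption on $\delta\kappa$ gives $n\theta\le3n\delta\kappa\le1/2$. For any explanation under consideration, write $b^{-1}\mu^{-1}Zb=I+F$ with $\|F\|\le n\theta$. Then $\det Z=\det(I+F)>0$. If $x$ is the output, $b^{-1}\mu^{-1}xb$ is the exponential of the traceless part of $\log(I+F)$. Thus

$$d_b(\mu,x)\le\|\log(I+F)\|\le2\|F\|\le6n\delta\kappa.\qquad∎$$

**Lemma 5.** *Every obstruction of size $h\ge2$ has a constant $c>0$ with the following property. Suppose that $b_1,\dots,b_h$ detect it with slack $\omega$, that $N\le hm$, and that $\delta\le\min(1,\omega^2/\kappa)$. Then some data set has explanations $(\mu_j,b_j)$, $j=1,\dots,h$, for which (1) holds for every $x\in G$.*

*Proof.* All implied constants depend only on the obstruction. Let $\eta\in(0,1)$ be a sufficiently small constant, and put

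$$s=\eta\delta/\omega,\qquad x_i=\exp(sX_i),\qquad\mu_j=x_{j+1},$$

with indices taken modulo $h$. Note that $s\le\eta$. Form the data from $x_1,\dots,x_h$, using each at most $m$ times.

For $i\ne j$ we have

$$\log(\mu_j^{-1}x_i)=s(X_i-X_{j+1})+O(s^2),$$

and $\pi_j(X_i-X_{j+1})=0$ by (i). Lemma 1 and (iii) give

$$d_{b_j}(\mu_j,x_i)=O(s\omega+s^2\kappa)=O(\eta\delta).$$

This is at most $\delta$ for small $\eta$. Only the copies of $x_j$ can be outliers, so $(\mu_j,b_j)$ explains the data.

Now let $x\in G$ and $\rho=\max_jd_{b_j}(\mu_j,x)$. By (iii), Lemma 1 and $\pi_j(I)=0$,

$$\kappa\,|\pi_j(\mu_j^{-1}x)|\le\|\mu_j^{-1}x-I\|_{b_j}\le e^\rho-1.$$

Write $x=\tau I+Y$ with $Y\in\mathfrak g$, and put $w=\|Y\|+s|\tau|$. Expanding $\mu_j^{-1}=I-sX_{j+1}+O(s^2)$ gives

$$\pi_j(\mu_j^{-1}x)=\pi_j(Y)-s\tau y_j+O(sw).$$

By (ii), the linear map $(Y,\sigma)\mapsto(\pi_j(Y)-\sigma y_j)_j$ is injective. Taking $\sigma=s\tau$, we obtain

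$$w=O\big((e^\rho-1)/\kappa\big)+O(sw).$$

For small $\eta$ the last term can be absorbed on the left. Finally, $\det x=1$ implies $\|x\|\ge1$, so $s\le s\|x\|\le\sqrt n\,w$. Hence $e^\rho-1$ is at least a constant multiple of $s\kappa=\eta\delta\kappa/\omega$, which is (1). ∎
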